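\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ov}{\overline}
\newcommand{\un}{\underline}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionprime}{Assumption 3$'$}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Funnel Invariance for Input-Constrained\\ Euler--Lagrange Systems with Diagonally Dominant Inverse Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a corrected form of the theorem of Das and Jagtap on prescribed performance control of unknown Euler--Lagrange systems with bounded torque. Every position and velocity error obeys a scalar equation of the same form, so one linear differential inequality keeps all of them inside their funnels. The controller, the feasibility conditions and the admissible initial states are the original ones. The printed theorem is false in two respects, as explicit examples show, and we correct both. First, its assumption on the inverse inertia matrix must be taken in the stronger form that the original proof uses, which is weighted diagonal dominance. Second, its velocity bound holds for the virtual velocity; the bound on the true velocity must be enlarged by the width of the velocity funnel.
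\end{abstract}

\section{Introduction}\label{sec:intro}

A robot working near obstacles has to keep its tracking error within a set tolerance, using limited torque and often no reliable model. Funnel control \cite{IRS} and prescribed performance control (PPC) \cite{BR08,BR14} enforce such tolerances without a model, through feedback that grows without bound near the edge of a time-varying funnel.

When the input is limited, one can let the funnel widen during saturation \cite{Berger}, or keep it fixed and impose a feasibility condition \cite{HIR,LT,MJ}. Das and Jagtap \cite{DJ} take the second route for Euler--Lagrange systems. Their main result \cite[Theorem~3.2]{DJ} asserts that, under two feasibility inequalities, a two-stage bounded feedback keeps the position and velocity errors in their funnels and respects given torque and velocity limits. Its proof examines one-sided limits at a first exit time in four cases, one for each side of each funnel. The later variant for spatiotemporal tubes \cite[Theorem~4.1]{LfD} follows the same scheme. We know of no other proof.

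A different way to prove invariance is to show that the distance $h$ to the boundary satisfies $\dot h\ge-kh$. This is the familiar inequality behind zeroing control barrier functions \cite{AXGT,KAC}. Namerikawa et al.\ \cite{NWMND} related PPC to reciprocal barrier functions. Closest to our method, Lanza et al.\ \cite{Lanza1} derived the zeroing inequality for funnel controllers of relative degree one with no prescribed input limit; see \cite{Lanza2} for higher order. We borrow this idea, together with the maximal-solution argument that is customary in PPC \cite{BR14}.

Our observation is that the two feasibility conditions of \cite{DJ} express the same scalar inequality, and that this inequality gives $\dot h\ge-kh$ in one line. The four cases and the limits at the boundary are then unnecessary.

We do not prove the statement of \cite{DJ} verbatim, because it is false. Theorem~\ref{thm:main} makes explicit the regularity needed for solutions to exist, and otherwise differs from it in two places.
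\begin{itemize}
\item[(a)] The printed assumption $M^{-1}\ov\tau\succeq\un m\,\ov\tau$ tests the inverse inertia at one corner of the torque box, whereas the proof in \cite{DJ} applies it on every face. We assume the version that is applied (Assumption~3$'$). The two agree when $M^{-1}$ has no positive off-diagonal entry. Under the printed version alone, tracking can be impossible for every admissible input (Section~\ref{sec:ex1}).
\item[(b)] The printed conclusion $|v|\preceq\ov v$ becomes $|v_r|\preceq\ov v$ and $|v|\prec\ov v+\rho_v$, where $v_r$ is the virtual velocity and $\rho_v$ is the width of the velocity funnel. The term $\rho_v$ cannot be replaced by a smaller fixed multiple of it, even for a unit mass starting at rest (Section~\ref{sec:ex2}).
\end{itemize}
Equality in the feasibility conditions, zero decay rates and both families of transformation functions in \cite{DJ} remain allowed.

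\section{Preliminaries and Problem Formulation}\label{sec:prob}

\subsection{Notations}
We write $\R_0^+=[0,\infty)$ and $[1;n]=\{1,\dots,n\}$. For vectors, $|\cdot|$, $\max$, $\preceq$ and $\prec$ are understood entry by entry. Solutions of differential equations are locally absolutely continuous, and relations involving their derivatives hold almost everywhere.

\subsection{System Definition}
The plant is the Euler--Lagrange system
\begin{equation}\label{eq:sys}
M(x)\ddot x+V(x,\dot x)+G(x)=\tau+d(t),
\end{equation}
with configuration $x$ in an open set $X\subset\R^n$, positive definite inertia matrix $M$, disturbance $d$, and torque $\tau$ subject to $|\tau|\preceq\ov\tau$. With $B=M^{-1}$ and $V_M=-B(V+G)$, it reads
\begin{equation}\label{eq:sys2}
\dot x=v,\qquad \dot v=V_M+B\tau+Bd.
\end{equation}
The assumptions are numbered as in \cite{DJ}. The regularity in Assumption~1 is left unstated there.

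\begin{assumption}
The maps $M,V,G$ are continuous and $d$ is measurable. The controller has access to none of them.
\end{assumption}

\begin{assumption}
$|d(t)|\preceq\ov d$ for a constant vector $\ov d$.
\end{assumption}

\begin{assumption}[as printed in \cite{DJ}]
$B\ov\tau\succeq\un m\,\ov\tau$ for a constant $\un m>0$.
\end{assumption}

\begin{assumption}
$\un V_M\preceq V_M\preceq\ov V_M$ for constant vectors $\un V_M,\ov V_M$.
\end{assumption}

\begin{assumption}
$|Bd|\preceq m_d\,\ov d$ for a constant $m_d>0$.
\end{assumption}

Inequalities (20) and (22) of \cite{DJ} use more than Assumption~3. They use that $\tau_i=\sigma\ov\tau_i$, with $\sigma=\pm1$, implies $\sigma(B\tau)_i\ge\un m\,\ov\tau_i$, when the other torques are known only to lie within their limits. Minimizing $\sigma(B\tau)_i$ over those torques shows that this implication is equivalent to the following condition, which we adopt instead.

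\begin{assumptionprime}[as used in \cite{DJ}]
There is a constant $\un m>0$ such that
\[
B_{ii}\ov\tau_i-\sum_{j\ne i}|B_{ij}|\ov\tau_j\ \ge\ \un m\,\ov\tau_i\qquad\text{for all }i\in[1;n].
\]
\end{assumptionprime}

Assumptions~3 and~3$'$ are identical if $B_{ij}\le0$ for all $i\ne j$. This covers $n=1$, every diagonal $M$, and $n=2$ with $M_{12}\ge0$.

\subsection{Problem Statement}
\begin{assumption}
The reference $x_{ref}:\R_0^+\to\R^n$ is $C^1$, and $|\dot x_{ref}|\preceq\ov v_r$ for a constant $\ov v_r$.
\end{assumption}

\begin{problem}
Show that, under Assumptions 1, 2, 3$'$, 4--6 and the feasibility conditions of \cite{DJ}, the controller of \cite{DJ} keeps both errors strictly inside their funnels for all time, with $|\tau|\preceq\ov\tau$.
\end{problem}

\section{Controller Design and Theoretical Analysis}\label{sec:con}

Sections~\ref{sec:s1}--\ref{sec:feas} recall the design of Das and Jagtap. The proof is in Section~\ref{sec:proof}.

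\subsection{Stage I}\label{sec:s1}
The position error is $e_x=x-x_{ref}$. Its funnel and the virtual velocity $v_r$ are
\begin{equation}\label{eq:vr}
\rho_x(t)=\exp(-\mu_xt)(p_x-q_x)+q_x,\qquad
v_{r,i}=-\ov v_i\,\Psi_i(e_{x,i}/\rho_{x,i}),
\end{equation}
where $0\prec q_x\prec p_x$ and $\mu_x$ is diagonal with nonnegative entries. The plant is understood to be defined throughout the closed funnel, that is, $X$ contains every $x$ with $|x-x_{ref}(t)|\preceq\rho_x(t)$ for some $t$.

\subsection{Stage II}
The velocity error is $e_v=v-v_r$. Its funnel and the torque are
\begin{equation}\label{eq:tau}
\rho_v(t)=\exp(-\mu_vt)(p_v-q_v)+q_v,\qquad
\tau_i=-\ov\tau_i\,\Psi_i(e_{v,i}/\rho_{v,i}),
\end{equation}
where $0\prec q_v\prec p_v$ and $\mu_v$ is diagonal with nonnegative entries.

\subsection{Bounded Transformation Function}
We require only that each $\Psi_i:\R\to\R$ is $C^1$ and satisfies
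\begin{equation}\label{eq:psi}
\Psi_i(\pm1)=\pm1,\qquad |\Psi_i|\le1\ \text{ on }[-1,1].
\end{equation}
The saturation and zeroing functions of \cite{DJ} both qualify, since they are $C^1$ and rise monotonically from $-1$ to $1$ on $[-1,1]$. Let $L=\max_i\max_{|s|\le1}|\Psi_i'(s)|$. By the mean value theorem,
\begin{equation}\label{eq:lip}
1-\sigma\Psi_i(s)\le L(1-\sigma s)\qquad\text{for }|s|\le1,\ \sigma=\pm1.
\end{equation}

\subsection{Feasibility Condition}\label{sec:feas}
The two conditions of \cite{DJ} are
\begin{align}
\ov v&\succeq\mu_x(p_x-q_x)+\ov v_r+p_v,\label{eq:f1}\\
\un m\,\ov\tau&\succeq\max(-\un V_M,\ov V_M)+m_d\,\ov d+\mu_v(p_v-q_v)+\ov a_r,\label{eq:f2}
\end{align}
where $|\dot v_r|\preceq\ov a_r$. We need this last bound only while both errors are inside their funnels. Remark~\ref{rem:ar} gives an explicit valid choice of $\ov a_r$.

\subsection{Tracking Error Analysis}\label{sec:proof}

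The only outside result we use is Carath\'eodory's existence and continuation theorem \cite[Section~I.5]{Hale}. It applies to a right-hand side that is measurable in time, continuous in a state ranging over an open set, and bounded on compact sets. It states that solutions exist, that each extends to a maximal one on some interval $[0,\omega)$, and that $\omega=\infty$ if this maximal solution stays in a compact subset of the state space.

\begin{theorem}\label{thm:main}
Let Assumptions 1, 2, 3$'$ and 4--6 hold, and apply the feedback \eqref{eq:vr}--\eqref{eq:psi} to the system \eqref{eq:sys}. Suppose that \eqref{eq:f1} and \eqref{eq:f2} hold, $|e_x(0)|\prec p_x$ and $|e_v(0)|\prec p_v$. Then a solution exists, and every maximal solution is defined on $\R_0^+$ and satisfies, for all $t\in\R_0^+$,
\begin{itemize}
\item[(i)] Funnel invariance: $|e_x(t)|\prec\rho_x(t)$ and $|e_v(t)|\prec\rho_v(t)$;
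\item[(ii)] Bounded signals: $|\tau(t)|\preceq\ov\tau$, $|v_r(t)|\preceq\ov v$ and $|v(t)|\prec\ov v+\rho_v(t)$.
\end{itemize}
\end{theorem}

\begin{proof}
Take a maximal solution, and let $[0,T)$ be the largest interval on which it exists and satisfies (i). Then $T>0$, and (ii) holds on $[0,T)$ by \eqref{eq:psi} and $v=v_r+e_v$. We must show that $T=\infty$.

On $[0,T)$, each of the $2n$ scalar errors $e$, with its funnel $\rho\ge q>0$, satisfies
\begin{equation}\label{eq:key}
\dot e=-g\,\Psi_i(e/\rho)+w,\qquad |w|+|\dot\rho|\le g,
\end{equation}
where
\[
\begin{array}{lll}
g=\ov v_i, & w=e_{v,i}-\dot x_{ref,i} & \text{for }e=e_{x,i},\\[4pt]
g=B_{ii}\ov\tau_i,\quad & w=(V_M+Bd-\dot v_r)_i+\sum_{j\ne i}B_{ij}\tau_j\quad & \text{for }e=e_{v,i}.
\end{array}
\]
The equation in \eqref{eq:key} is \eqref{eq:sys2}. Since $|\dot\rho|\le\mu(p-q)$ for each funnel, the inequality follows in the first row from $|e_{v,i}|\le p_{v,i}$ and \eqref{eq:f1}. In the second row, \eqref{eq:f2} and Assumption~3$'$ give $|w|+|\dot\rho|\le\un m\,\ov\tau_i+\sum_{j\ne i}|B_{ij}|\ov\tau_j\le g$.

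Let $h=\rho-\sigma e>0$, with $\sigma=\pm1$, be the distance to either side of the funnel. By \eqref{eq:key} and \eqref{eq:lip},
\begin{equation}\label{eq:h}
\dot h\ \ge\ -g\bigl(1-\sigma\Psi_i(e/\rho)\bigr)\ \ge\ -Lg\,\frac h\rho\ \ge\ -\frac{Lg}{q}\,h,
\qquad\text{so}\qquad
h(t)\ge h(0)\exp\Bigl(-\frac Lq\int_0^tg\Bigr).
\end{equation}
If $T$ were finite, (i) and (ii) would confine $(x,v)$ on $[0,T)$ to a compact subset of $X\times\R^n$. The solution would then exist beyond $T$, and $g$ would be bounded on $[0,T]$. By \eqref{eq:h}, every $h$ would be positive at $T$, hence slightly beyond $T$, contrary to the choice of $T$.
\end{proof}

\begin{remark}\label{rem:ar}
The constant $\ov a_r$ can be computed in advance. Inside the funnels, the first row of \eqref{eq:key}, which does not use \eqref{eq:f2}, gives $|\dot e_{x,i}|+|\dot\rho_{x,i}|\le2\ov v_i$. By the chain rule,
\begin{equation}\label{eq:ar}
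|\dot v_{r,i}|\ \le\ L\ov v_i\,\frac{|\dot e_{x,i}|+|\dot\rho_{x,i}|}{\rho_{x,i}}\ \le\ \frac{2L\ov v_i^{\,2}}{q_{x,i}}.
\end{equation}
Thus $\ov a_{r,i}=2L\ov v_i^{\,2}/q_{x,i}$ is valid whenever \eqref{eq:f1} holds.
\end{remark}

\begin{remark}
To enforce a hard limit $v_{\max}$ on the true velocity, use the gain $\ov v=v_{\max}-p_v$. If the hypotheses of Theorem~\ref{thm:main} hold for this gain, then (ii) gives $|v|\prec v_{\max}$. Condition \eqref{eq:f1} becomes $v_{\max}\succeq\mu_x(p_x-q_x)+\ov v_r+2p_v$.
\end{remark}

\section{Counterexamples and Comparison}\label{sec:ex}

We now show that neither correction can be dropped, and then compare the proofs. Nothing in this section is needed for Theorem~\ref{thm:main}. In both examples $X=\R^n$, $x_{ref}=0$, $\ov v_r=0$, $V=0$ and $\ov v_i=\ov\tau_i=1$. Each $\Psi_i$ is the $C^1$ saturation function
\[
\psi(s)=\sin(\pi s/2)\ \text{ for }|s|\le1,\qquad \psi(s)=\operatorname{sign}s\ \text{ for }|s|>1,
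\]
so $L=\pi/2$. The closed loops are globally Lipschitz in the state and have unique global solutions.

\subsection{Two coupled coordinates}\label{sec:ex1}
Here all the printed hypotheses of \cite[Theorem~3.2]{DJ} hold, but funnel invariance fails. Take $d=\ov d=0$, $x(0)=v(0)=0$ and
\[
M=\frac13\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\quad
G=\begin{bmatrix}-2\\2\end{bmatrix},
\qquad\text{so that}\qquad
B=\begin{bmatrix}2&1\\1&2\end{bmatrix},\quad
V_M=\begin{bmatrix}2\\-2\end{bmatrix}.
\]
Assumption~3 holds with $\un m=3$, and both initial errors vanish. In both coordinates let
\begin{equation}\label{eq:par}
(p_x,q_x,\mu_x)=(200,\,100,\,\tfrac1{200}),\qquad (p_v,q_v,\mu_v)=(\tfrac12,\,\tfrac14,\,1).
\end{equation}
With $\ov a_{r,i}=\frac34$, conditions \eqref{eq:f1} and \eqref{eq:f2} read $1\ge\frac12+\frac12$ and $3\ge2+\frac14+\frac34$.

We check that $|\dot v_{r,i}|\le\frac34$ along the whole trajectory, even outside the funnels. As $\psi$ is odd, the closed loop is invariant under $(x_1,x_2)\mapsto(-x_2,-x_1)$. Uniqueness gives $x_2=-x_1$ and $\tau_2=-\tau_1$, so $\dot v_1=2+\tau_1\in[1,3]$. Hence $v_1\ge0$ and $\frac{d}{dt}(v_1^2-6x_1)\le0$, which gives $v_1^2\le6x_1$. When $x_1\ge\rho_{x,1}$ we have $\dot v_r=0$. Otherwise $v_1\le\sqrt{1200}<35$, and the chain rule gives $|\dot v_{r,i}|\le\frac\pi2\cdot\frac{35.5}{100}<\frac34$.

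Nevertheless, every input with $|\tau|\preceq\ov\tau$ yields
\[
\ddot x_1-\ddot x_2=4+\tau_1-\tau_2\ge2.
\]
Thus $x_1-x_2\ge t^2$, and the position error has left its funnel by $t=20$, whichever controller is used. Assumption~3$'$ allows only $\un m\le1$, for which \eqref{eq:f2} correctly fails.

\subsection{A unit mass}\label{sec:ex2}
Here the bound $|v|\preceq\ov v$ fails although Assumption~3$'$ holds. Take $n=1$, $M=1$, $G=0$ and $\un m=m_d=1$. The failure can occur at $t=0$. With the funnels \eqref{eq:par}, $d=\ov d=0$, and $\ov a_r=\pi/100$ from \eqref{eq:ar}, both feasibility conditions hold. The state $x(0)=-100$, $v(0)=1.1>\ov v$ is admissible, because $0<e_v(0)=1.1-1/\sqrt2<\frac12$.

Starting at rest does not help. Fix $\theta\in(0,1)$ and $P\ge2\pi/(1-\psi(\theta))$, and let
\[
(p_x,q_x,\mu_x)=(P,\tfrac P2,0),\quad (p_v,q_v,\mu_v)=(1,\tfrac12,0),\quad d\equiv\ov d=\psi(\theta),\quad x(0)=-\theta P,\quad v(0)=0.
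\]
Then $v_r(0)=\psi(\theta)=-e_v(0)$, and Theorem~\ref{thm:main} applies with $\ov a_r=2\pi/P$ from \eqref{eq:ar}. In particular $|\dot v_r|\le2\pi/P$ for all time. Compare
\[
\dot e_v=\psi(\theta)-\psi(e_v)-\dot v_r
\qquad\text{with}\qquad
\dot y=\psi(\theta)-\psi(y),\quad y(0)=-\psi(\theta).
\]
Since $\psi$ is nondecreasing, $\frac d{dt}|e_v-y|\le|\dot v_r|$. Therefore
\[
v(t)=v_r(t)+e_v(t)\ \ge\ \psi(\theta)+y(t)-4\pi t/P.
\]
The function $y$ does not depend on $P$, and it increases to $\theta$ because $\psi$ is strictly increasing on $[-1,1]$. Choosing $\theta$ near $1$, then $t$ large, and then $P$ large brings $v(t)$ arbitrarily close to $2=\ov v+\rho_v$. So no bound $|v|\preceq\ov v+c\rho_v$ with a fixed $c<1$ follows from the hypotheses.

\subsection{Comparison with the earlier proofs}
The proofs in \cite{DJ,LfD} run a separate exit-time argument for each stage and split each into an upper and a lower case. Here both stages are instances of \eqref{eq:key}, and the single line \eqref{eq:h} treats all $4n$ boundaries. The same argument gives global existence and a lower bound on the distance to the boundary. It takes no limits of derivatives, so $d$ may be discontinuous.

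It also settles a borderline case. The earlier proofs infer a strict inequality between derivatives at first contact, where only a weak one follows. If $\mu_{v,i}=0$ and \eqref{eq:f2} is an equality, as \cite{DJ} permits, the weak inequality gives no contradiction. Boundary values of $\Psi_i$ alone cannot close this gap in \eqref{eq:key}. For $g=w=\rho=1$ and the non-Lipschitz function $\Psi_i(s)=1-\sqrt{1-s}$ on $[0,1]$, the solution $e(t)=1-(1-t/2)^2$ reaches the boundary at $t=2$. Estimate \eqref{eq:lip} is what excludes this.

\section{Conclusion}
For Euler--Lagrange systems whose inverse inertia is diagonally dominant in the sense of Assumption~3$'$, the feasibility conditions of Das and Jagtap reduce to one scalar inequality. Funnel invariance and the torque bound then follow from one linear differential inequality. The examples show that the weaker inertia assumption printed in their paper does not suffice, and that the bound on the true velocity must include the width of the velocity funnel.

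\end{document}
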